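\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Conformal mirror descent with unknown curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conformal mirror descent gives an online estimator for a $\lambda$-exponential family. For the Dirichlet perturbation model, the update does not depend on the curvature $\lambda$. We ask which negative curvatures can share one update. We show that an update serves all of them exactly when it comes from perturbation by a Dirichlet process. For general families there is a transition at $\lambda=-1$. If $-1<\lambda<0$, the update of a generic family serves only the curvatures $\lambda,\lambda/2,\lambda/3,\ldots$. If $\lambda\le-1$, the update of every family with at most two parameters, or with a finite sample space, serves a whole interval ending at $0$. We also find the exact set of curvatures for the diversity-weighted generators on the simplex in every dimension.
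\end{abstract}

\maketitle

\section{Introduction}

The mean of a normal distribution can be estimated without knowing the variance. The same holds in every exponential dispersion model \cite{J87}, where one Bregman divergence, and hence one mirror descent, serves a range of noise levels. The $\lambda$-exponential family of Wong and Zhang \cite{WZ22} replaces the Bregman divergence by a logarithmic divergence of constant curvature $\lambda$. Kainth, Wong and Rudzicz \cite{KWR} introduced the corresponding \emph{conformal mirror descent} and derived from it an online estimator.

In general, this estimator presupposes that $\lambda$ is known. An exception was noticed in \cite[Example 2]{KWR}. In the \emph{Dirichlet perturbation model} \cite{PW20}, the noise level is $-\lambda$, so changing the noise changes the curvature, and yet the update stays the same. Tian, Wong, Yang and Zhang \cite{TWYZ} found the same property for a maximum likelihood iteration in this model, and remarked that it fails in general. To our knowledge, no other example or criterion has been given. This leads to our question: \emph{given the update of one $\lambda$-exponential family, for which curvatures is there a family with the same update?} We call these curvatures \emph{admissible}. We work throughout with $\lambda<0$, which covers both statistical examples of \cite{KWR}.

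In Section \ref{sec:setup}, we show that the update is equivalent to a homogeneous function that we call the generator. Admissibility then becomes a positivity property of the powers of this function. It follows that $\lambda/k$ is admissible for every positive integer $k$.

In Section \ref{sec:DP}, we classify the updates for which all negative curvatures are admissible. They are indexed by probability measures $\mu$, and the data are obtained by perturbing with a Dirichlet process of base measure $\mu$. The Dirichlet perturbation model, with arbitrary weights, is the only one among them whose likelihood never has a spurious critical point.

Section \ref{sec:transition} contains our main result, a transition at $\lambda=-1$. For $-1<\lambda<0$, an open and dense set of families has no admissible curvatures other than $\lambda/k$. For $\lambda\le-1$, \emph{every} family of dimension one or two has an interval of them ending at $0$. The two-dimensional case uses Hein\"avaara's tracial joint spectral measure \cite{H}.

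In Section \ref{sec:simplex}, we compute the admissible set of the diversity-weighted generators, which were used in \cite{KWR} to define flows on the simplex. This gives the sharpness statements of Section \ref{sec:transition}, and extends the positive side of the transition to finite sample spaces in all dimensions. Section \ref{sec:discussion} discusses related work and the cases that remain open.

\emph{Notation}: We fix a compact convex set $K\subset\R^d$ with nonempty interior. The set $\cP(K)$ of probability measures on $K$ carries the weak topology. A measure is \emph{nondegenerate} if it is not concentrated on a hyperplane. For $a=(a_0,a')\in\R\times\R^d$ we put
\[
\ell_y(a)=a_0+\DP{a'}{y},\qquad C=\{a:\ell_y(a)>0\text{ for all }y\in K\},
\]
and we write $\mathbf e=(1,0)$ and $\partial_0=\partial/\partial a_0$. Complex powers and logarithms take their principal values.

\section{From online updates to admissible curvatures}\label{sec:setup}

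\subsection{The update and its generator}
Let $\lambda<0$ and let $\nu\in\cP(K)$ be nondegenerate. The associated \emph{$\lambda$-exponential family} has $\nu$-densities
\begin{equation}\label{eq:family}
p_\theta(y)=(1+\lambda\DP{\theta}{y})^{1/\lambda}e^{-\varphi(\theta)},\qquad (1,\lambda\theta)\in C.
\end{equation}
Compactness of $K$ is only a normalization. Suppose a family has statistic $F$, with $1+\lambda\DP{\theta}{F}>0$ for all $\theta$ in an open set. We may take the member with parameter $\theta_0$ as the reference measure, $\theta-\theta_0$ as the parameter, and the bounded function $F/(1+\lambda\DP{\theta_0}{F})$ as the statistic.

The $\lambda$-mirror map $\eta=\nabla\varphi/(1-\lambda\DP{\nabla\varphi}{\theta})$ is a diffeomorphism onto its range $H$ \cite{WZ22}. After an observation $y$, the online update of \cite[Section 4]{KWR} is
\begin{equation}\label{eq:update}
\eta\longmapsto\eta+\delta\,\frac{1+\lambda\DP{\theta}{\eta}}{1+\lambda\DP{\theta}{y}}\,(y-\eta).
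\end{equation}
Two families \emph{have the same update} if they have the same $H$ and, for given $\delta>0$, \eqref{eq:update} is the same function on $H\times K$. Their reference measures may differ, as they do in the Dirichlet perturbation model. The tuning of $\delta$ is a separate matter, which we do not consider.

\begin{definition}[Generator]
Put $s=-1/\lambda$. The generator of the family \eqref{eq:family} is the function $N=S^{-1/s}$ on $C$, where
\begin{equation}\label{eq:S}
S(a)=\int_K\ell_y(a)^{-s}\,d\nu(y).
\end{equation}
\end{definition}

The generator is real analytic and homogeneous of degree one, and $N(\mathbf e)=1$. At $a=(1,\lambda\theta)$ we have $N(a)=e^{\lambda\varphi(\theta)}$. With Euler's identity, this gives
\begin{equation}\label{eq:homog}
p_\theta(y)=\Big(\frac{N(a)}{\ell_y(a)}\Big)^{s},\qquad
\eta=\frac{\nabla_{a'}N(a)}{\partial_0N(a)},\qquad
\nabla\log N(a)=\frac{(1,\eta)}{\ell_\eta(a)}.
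\end{equation}

\begin{lemma}\label{lem:same}
Two families, possibly of different curvatures, have the same update if and only if they have the same generator.
\end{lemma}

\begin{proof}
The fraction in \eqref{eq:update} is $\ell_\eta(a)/\ell_y(a)$, so by \eqref{eq:homog} the generator determines the update. Conversely, suppose the updates agree. Given $\eta\in H$, let $a$ and $b$ be the corresponding parameters of the two families, with $a_0=b_0=1$. Then $\ell_y(a)/\ell_\eta(a)=\ell_y(b)/\ell_\eta(b)$ for all $y\in K$, so $a=b$. By \eqref{eq:homog}, the two generators have the same logarithmic gradient on $C\cap\{a_0=1\}$. They agree at $\mathbf e$, hence on this slice, and hence on $C$ by homogeneity and analyticity.
\end{proof}

By \eqref{eq:homog}, families with the same generator also have the same maximum likelihood estimator. In each of them the score has mean zero, so the increment in \eqref{eq:update} has mean zero at the true parameter.

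\subsection{Admissible curvatures}

\begin{definition}[Admissible curvature]
A number $\lambda'<0$ is admissible for $N$ if $N$ is the generator of a $\lambda'$-exponential family on $K$. We denote the set of these numbers by $\cA(N)$.
\end{definition}

For $r>0$, let $\cS_r$ be the set of functions $\int_K\ell_y^{-r}\,dm(y)$ on $C$, where $m$ is a finite positive measure. The Taylor coefficients at $\mathbf e$ give the moments of $m$, so $m$ is unique. If $m$ represents a power of $N$, then it has mass one. It is also nondegenerate, since otherwise $N$ would be constant in some direction, whereas $S$ has a positive definite Hessian. Hence, for $t>0$,
\begin{equation}\label{eq:criterion}
\lambda/t\in\cA(N)\quad\Longleftrightarrow\quad S^t\in\cS_{st}.
\end{equation}
We will use the following standard properties.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] $\cS_r$ is a convex cone, closed under finite pointwise limits and hence under convergent mixtures.
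\item[(b)] If $F\in\cS_r$ and $F'\in\cS_{r'}$, then $FF'\in\cS_{r+r'}$.
\item[(c)] If $F$ is smooth and homogeneous of degree $-r$, and $-\partial_0F\in\cS_{r+1}$, then $F\in\cS_r$.
\item[(d)] If $F$ is homogeneous of degree $-r$ and is the Laplace transform of a positive measure on $\{\rho(1,y):\rho\ge0,\ y\in K\}$, then $F\in\cS_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mass of $m$ is the value at $\mathbf e$, so (a) follows from weak compactness. For (b), use the identity
\[
\ell_y^{-r}\ell_{y'}^{-r'}=\E\,\ell_{Wy+(1-W)y'}^{-r-r'},\qquad W\sim\mathrm{Beta}(r,r').
\]
In (c), homogeneity gives $F(a+h\mathbf e)\to0$ as $h\to\infty$, so we may integrate the representation of $-\partial_0F$ along this ray. In (d), uniqueness of Laplace transforms shows that the measure is homogeneous of degree $r$. It therefore has the form $\rho^{r-1}d\rho\,dm(y)$, and we integrate over $\rho$.
\end{proof}

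By (b) and \eqref{eq:criterion}, the curvatures $\lambda,\lambda/2,\lambda/3,\ldots$ are always admissible.

\section{Dirichlet process perturbation}\label{sec:DP}

We first describe the updates that serve every negative curvature. Let $\mu\in\cP(K)$ and $s>0$. The gamma random measure $\Gamma$ with shape $s\mu$ satisfies
\begin{equation}\label{eq:gamma}
\E\,e^{-\int f\,d\Gamma}=\exp\Big(-s\int\log(1+f)\,d\mu\Big)
\end{equation}
for continuous $f>-1$ on $K$. It factors as $\Gamma=TD$, where $D$ is the Dirichlet process with parameter $s\mu$ and $T\sim\mathrm{Gamma}(s)$ is independent of $D$ \cite{F73,VYT}.

\begin{theorem}[Updates that serve every curvature]\label{thm:all}
For a generator $N$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cA(N)=(-\infty,0)$.
\item[(ii)] $\cA(N)$ is unbounded.
\item[(iii)] There is a nondegenerate $\mu\in\cP(K)$ such that
\begin{equation}\label{eq:logpot}
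\log N(a)=\int_K\log\ell_y(a)\,d\mu(y).
\end{equation}
\end{enumerate}
Every nondegenerate $\mu$ defines a generator by \eqref{eq:logpot}. In its family of curvature $-1/s$, the member with parameter $a$ is the law of
\begin{equation}\label{eq:DPP}
Y_a=\frac{\int y\,\ell_y(a)^{-1}\,dD(y)}{\int\ell_y(a)^{-1}\,dD(y)},
\end{equation}
where $D$ is the Dirichlet process with parameter $s\mu$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), we have $N^{-s_j}=\int\ell_y^{-s_j}d\nu_j$ with $s_j\to0$ and $\nu_j\in\cP(K)$. Pass to a subsequence with $\nu_j\to\mu$. For fixed $a$, the function $(1-\ell_y^{-s_j})/s_j$ tends to $\log\ell_y$ uniformly on $K$, and \eqref{eq:logpot} follows. Since $N$ is constant in no direction, $\mu$ is nondegenerate.

Now define $N$ by \eqref{eq:logpot}, fix $s>0$, and put $X_a=\int(1,y)\ell_y(a)^{-1}d\Gamma(y)$. By \eqref{eq:gamma},
\begin{equation}\label{eq:LT}
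\E\,e^{-\DP{b}{X_a}}=\Big(\frac{N(a)}{N(a+b)}\Big)^s,\qquad a,\ a+b\in C.
\end{equation}
We have $X_{\mathbf e}=T(1,Y_{\mathbf e})$ with independent factors, so
\[
N(a)^{-s}=\E\,e^{-\DP{a-\mathbf e}{X_{\mathbf e}}}=\E\,\ell_{Y_{\mathbf e}}(a)^{-s}.
\]
The law of $Y_{\mathbf e}$ is nondegenerate because $\log N$ has a negative definite Hessian. Thus $N$ is a generator and $-1/s$ is admissible, which proves (i).

Finally, \eqref{eq:LT} shows that the law of $X_a$ has density $N(a)^se^{-\DP{a-\mathbf e}{x}}$ with respect to that of $X_{\mathbf e}$. Integrating out $T$, we find that the law of $Y_a$ has density $(N(a)/\ell_y(a))^s$ with respect to that of $Y_{\mathbf e}$.
\end{proof}

The identity $N^{-s}=\E\,\ell_{Y_{\mathbf e}}^{-s}$ is due to Cifarelli and Regazzini \cite{CR90}, and its derivation from the gamma process follows \cite{VYT}.

\begin{example}[Dirichlet perturbation]
Let $\mu$ be uniform on the vertices $y_0,\ldots,y_d$ of a simplex. In barycentric coordinates, \eqref{eq:DPP} is the normalized coordinatewise product of a Dirichlet vector and the vector $p_i\propto1/\ell_{y_i}(a)$. This is the model of \cite[Example 2]{KWR}, with noise level $1/s$.
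\end{example}

\begin{example}[McCullagh's family]
Let $\mu$ be the arcsine law on $[-1,1]$. Then $N(a)=\frac12(a_0+\sqrt{a_0^2-a_1^2})$, and $Y_{\mathbf e}$ has density proportional to $(1-y^2)^{s-1/2}$ \cite{LP}. The point $a=(1+\eta^2,-2\eta)$ has $N(a)=1$ and dual variable $\eta\in(-1,1)$. We obtain McCullagh's densities \cite{M89}, which are proportional to $(1-y^2)^{s-1/2}(1-2\eta y+\eta^2)^{-s}$. For every $s>0$ their update is
\[
\eta\longmapsto\eta+\delta\,\frac{1-\eta^2}{1-2\eta y+\eta^2}\,(y-\eta).
\]
\end{example}

Within this class, the Dirichlet perturbation model is singled out by its likelihood.

\begin{proposition}[Critical points of the likelihood]
Let $N$ be given by \eqref{eq:logpot}, and let $K$ be the convex hull of the support of $\mu$. If this support has $d+1$ points, then for every sample in $K$ each critical point of the likelihood is a global maximum. Otherwise, some sample in $K$ has a critical point that is not a local maximum.
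\end{proposition}

\begin{proof}
For a sample with empirical measure $\hat\mu$, the log-likelihood is a positive multiple of $L(a)=\int\log\ell_y(a)\,d(\mu-\hat\mu)$. If the support is $\{y_0,\ldots,y_d\}$, use the coordinates $\log\ell_{y_i}(a)$. Then $L$ is a linear function minus an average of log-sum-exp functions, so it is concave.

Otherwise $\dim L^2(\mu)>d+1$. Some square $\DP{\xi}{y}^2$ is then not $\mu$-a.e.\ affine, for if all were, every polynomial would be. Let $f\ne0$ be its residual after projection in $L^2(\mu)$ onto the affine functions. For small $\varepsilon>0$, the probability measure $(1+\varepsilon f)\mu$ has the same mean as $\mu$ and a larger second moment in the direction $\xi$. Approximate it by empirical measures. Since the mean is interior to $K$, we can restore it exactly by a homothety with center in $K$ and ratio slightly below one. This gives an empirical measure $\hat\mu$ with the same two properties. Then $\nabla L(\mathbf e)=0$, and $h\mapsto L(1,h\xi)$ has second derivative $\int\DP{\xi}{y}^2d(\hat\mu-\mu)>0$ at $0$.
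\end{proof}

\section{A transition at $\lambda=-1$}\label{sec:transition}

We now start from an arbitrary family and ask whether its update serves any curvatures besides $\lambda/k$.

\subsection{Generic rigidity for $-1<\lambda<0$}
Every function in $\cS_r$ extends holomorphically to the tube $C+i\R^{d+1}$, where $\ell_y$ has positive real part. Call a zero of $S$ in the tube \emph{regular} if $\nabla S\neq0$ there.

\begin{lemma}\label{lem:zero}
If $S$ has a regular zero, then $\cA(N)=\{\lambda/k:k=1,2,\ldots\}$.
\end{lemma}

\begin{proof}
Suppose $S^t\in\cS_{st}$, and let $F$ be its extension. The identity $S\,dF=tF\,dS$ holds on $C$, and hence on the tube. Near a regular zero, choose holomorphic coordinates $(w,w')$ with $w=S$, and write $F=\sum_{k\ge0}c_k(w')w^k$. The identity gives $(k-t)c_k=0$ for all $k$. As $F\not\equiv0$, the number $t$ is an integer.
\end{proof}

\begin{theorem}[Generic rigidity]\label{thm:rigid}
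Let $d\ge1$ and $-1<\lambda<0$. For all $\nu$ in an open dense subset of $\cP(K)$, we have $\cA(N)=\{\lambda/k:k=1,2,\ldots\}$.
\end{theorem}

\begin{proof}
The nondegenerate measures form an open dense set. By Lemma \ref{lem:zero}, it suffices to prove the same for the measures $\nu$ whose transform $S=S_\nu$ has a regular zero. Weak convergence of measures implies locally uniform convergence of their transforms on the tube. A regular zero is a simple zero on some complex line, so openness follows from Hurwitz's theorem.

For density, let $\nu=\sum_jw_j\delta_{y_j}$ have finitely many atoms, all interior to $K$. Choose $\xi,v\in\R^d$ so that the numbers $\DP{\xi}{y_j}$ are distinct and $\DP{\xi}{v}=1$. Form $\nu_\varepsilon$ by splitting the first atom equally between $y_1\pm\varepsilon v$. For $\operatorname{Re}\zeta>0$, the point $z_\varepsilon(\zeta)=(\varepsilon\zeta-i\DP{\xi}{y_1},\,i\xi)$ lies in the tube. As $\varepsilon\to0$,
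\[
\varepsilon^sS_{\nu_\varepsilon}(z_\varepsilon(\zeta))\longrightarrow\frac{w_1}{2}\big[(\zeta+i)^{-s}+(\zeta-i)^{-s}\big]
\]
locally uniformly. Since $s>1$, the angle $\phi=\pi/(2s)$ is less than $\pi/2$. The limit vanishes at $\zeta=\cot\phi>0$, and its derivative there is a nonzero multiple of $\cos((s+1)\phi)=-\sin\phi$. By Hurwitz's theorem, $S_{\nu_\varepsilon}$ has a regular zero for all small $\varepsilon$.
\end{proof}

\subsection{Intervals of curvatures for $\lambda\le-1$}
When $s\le1$, the function $S$ has positive real part on the tube, so the obstruction of Lemma \ref{lem:zero} disappears. This does not yet give a positive representing measure for $S^t$. The next theorem provides one, with no further assumption on $\nu$.

\begin{theorem}[Intervals of admissible curvatures]\label{thm:interval}
Let $N$ be the generator of any $\lambda$-exponential family with $\lambda\le-1$.
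\begin{enumerate}
\item[(i)] If $d=1$, then $\cA(N)\supset[\lambda,0)$.
\item[(ii)] If $d=2$ and $-2\le\lambda\le-1$, then $\cA(N)\supset[\lambda/2,0)$.
\item[(iii)] If $d=2$ and $\lambda<-2$, then $\cA(N)\supset[\min\{-1,\lambda/3\},0)$.
\end{enumerate}
The intervals in \textup{(i)} and \textup{(ii)} cannot be enlarged.
\end{theorem}

We need the following result of Hein\"avaara \cite[Theorem 1.4]{H}. Let $B(\vartheta)=\vartheta_1B_1+\vartheta_2B_2$, where $B_1,B_2$ are Hermitian matrices. There is a positive measure $\kappa$ on $\R^2\setminus\{0\}$ such that
\begin{equation}\label{eq:H}
\operatorname{tr}\tilde f(B(\vartheta))=\int f(\DP{\vartheta}{y})\,d\kappa(y),\qquad
\tilde f(x)=\int_0^1f(hx)\,\frac{1-h}{h}\,dh,
\end{equation}
for all $\vartheta\in\R^2$ and all measurable $f$ with $f(0)=0$ and $f(x)/x$ locally integrable. We use it to prove the main step.

\begin{proposition}[Fractional powers of a Cauchy transform]\label{prop:key}
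Let $d\in\{1,2\}$ and $0\in K$. For $m\in\cP(K)$, define
\[
G(\vartheta)=\int_K\frac{dm(y)}{1+\DP{\vartheta}{y}}\quad\text{on}\quad U=\{\vartheta:(1,\vartheta)\in C\}.
\]
For every $r\in[d-1,d]$ there is $m_r\in\cP(K)$ such that
\begin{equation}\label{eq:key}
G(\vartheta)^r=\int_K\frac{dm_r(y)}{(1+\DP{\vartheta}{y})^{d}}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:closure}(a), we may assume that $d-1<r<d$ and $m=\sum_{j=1}^Mw_j\delta_{y_j}$. If $d=2$, we may also assume that the $y_j$ are nonzero and pairwise linearly independent. Write $g_j=w_j/(1+\DP{\vartheta}{y_j})$, so that $G=\sum_jg_j$. Let $v=(\sqrt{w_j})_j$ and $A(\vartheta)=\operatorname{diag}(\DP{\vartheta}{y_j})$. For $u>0$, put
\[
Q=I+u^{-1}vv^\top,\qquad B(\vartheta)=Q^{-1/2}A(\vartheta)Q^{-1/2}.
\]
Since $Q\succeq I$ and $0\in K$, Rayleigh quotients show that for all $\vartheta\in\R^d$ the eigenvalues of $B(\vartheta)$ lie in the interval $\DP{\vartheta}{K}$.

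Suppose first that $d=1$. The Sherman--Morrison formula gives
\[
\frac{uG}{u+G}=v^\top(Q+A(\vartheta))^{-1}v=v^\top Q^{-1/2}(I+\vartheta B(1))^{-1}Q^{-1/2}v.
\]
By the spectral theorem, this is the integral of $(1+\vartheta y)^{-1}$ against a positive measure on $K$. Since $G^r$ is a positive multiple of $\int_0^\infty G(u+G)^{-1}u^{r-1}du$, we obtain \eqref{eq:key}.

Now let $d=2$, and define
\[
R_u=\sum_j\log(1+g_j/u)-\log(1+G/u).
\]
This function is holomorphic on $U+i\R^2$, where each $g_j$ has positive real part. We show that it is a positive mixture of the kernels in \eqref{eq:key}.

\emph{Step 1: a signed representation.} The matrix determinant lemma gives $1+G/u=\det(Q+A)/\det(I+A)$. Hence, with $c_j=u/(u+w_j)$,
\begin{equation}\label{eq:det}
R_u(\vartheta)=R_u(0)+\sum_j\log(1+c_j\DP{\vartheta}{y_j})-\log\det(I+B(\vartheta)).
\end{equation}
Let $\kappa$ be the measure in \eqref{eq:H}. Taking $f(x)=|x|$ shows that $\int|y|\,d\kappa<\infty$. Taking $f(x)=\operatorname{dist}(x,\DP{\vartheta}{K})$ shows that $\kappa$ is concentrated on $K$. If $f(x)=(1+x)^{-2}-1$ near $0$, then $\tilde f(x)=-\log(1+x)$ near $0$, because $x^k$ is sent to $x^k/(k(k+1))$. So for small $\vartheta$, \eqref{eq:det} becomes
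\begin{equation}\label{eq:signed}
R_u(\vartheta)=R_u(0)+\int\big[(1+\DP{\vartheta}{y})^{-2}-1\big]\,d\Lambda(y),\qquad\Lambda=\kappa-\kappa_0.
\end{equation}
Here $\kappa_0$ is the sum over $j$ of the images of $(1-h)h^{-1}dh$ under the maps $h\mapsto hc_jy_j$, $0<h<1$. Thus $\Lambda$ is a signed Radon measure on $K\setminus\{0\}$ with $\int|y|\,d|\Lambda|<\infty$. By analytic continuation, \eqref{eq:signed} holds on $U+i\R^2$.

\emph{Step 2: the negative part cancels.} Fix $j$ and $\vartheta\in U$, and take a nonzero $\xi\perp y_j$. Evaluate
\[
\nabla R_u=\sum_k\Big(\frac1{u+g_k}-\frac1{u+G}\Big)\nabla g_k
\]
at $\vartheta+ih\xi$, and let $h\to\infty$. The values of $g_j$ and $\nabla g_j$ do not depend on $h$, while $g_k$ and $\nabla g_k$ tend to $0$ for $k\ne j$. Hence $\nabla R_u\to0$. Differentiating \eqref{eq:signed} and applying dominated convergence, we get
\[
\int_{\R y_j}y\,(1+\DP{\vartheta}{y})^{-3}\,d\Lambda(y)=0,\qquad\vartheta\in U.
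\]
So all moments of the finite, compactly supported vector measure $y\,d\Lambda$ on the line $\R y_j$ vanish, and $\Lambda$ is zero on this line. Since $\kappa_0$ is concentrated on these lines, $\Lambda\ge0$.

\emph{Step 3: the constant cancels.} Choose $\xi$ with $\Lambda(\xi^\perp)=0$ and $\DP{\xi}{y_j}\ne0$ for all $j$. This excludes only countably many directions. Then $R_u(ih\xi)\to0$ as $h\to\infty$, so by \eqref{eq:signed},
\[
\int\operatorname{Re}\big[1-(1+ih\DP{\xi}{y})^{-2}\big]\,d\Lambda(y)\longrightarrow R_u(0).
\]
The integrand lies in $[0,2]$ and tends to $1$ almost everywhere. By Fatou's lemma $\Lambda$ is finite, and by dominated convergence its mass is $R_u(0)$. Therefore
\begin{equation}\label{eq:Rpos}
R_u(\vartheta)=\int_K(1+\DP{\vartheta}{y})^{-2}\,d\Lambda(y),\qquad\Lambda\ge0.
\end{equation}

\emph{Step 4: integration in $u$.} For $1<r<2$ and $x>0$, scaling gives
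\[
\int_0^\infty\big[x/u-\log(1+x/u)\big]u^{r-1}\,du=b_rx^r,\qquad0<b_r<\infty.
\]
Apply this to $G$ and to each $g_j$. The linear terms cancel, leaving
\[
G^r=\sum_jg_j^r+\frac1{b_r}\int_0^\infty R_u\,u^{r-1}\,du.
\]
The function $g_j^r$ is the restriction to $a_0=1$ of $w_j^r\ell_{y_j}^{-r}\ell_0^{r-2}$, which lies in $\cS_2$ by Lemma \ref{lem:closure}(b). Now \eqref{eq:key} follows from \eqref{eq:Rpos} and Lemma \ref{lem:closure}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interval}]
Fix $x\in K$. Since $s\le1$, Lemma \ref{lem:closure}(b) gives $S\ell_x^{s-1}\in\cS_1$. Translating $K$ by $-x$ is a linear change of $a$ that turns $\ell_x$ into $a_0$. Proposition \ref{prop:key} then applies to $G(\vartheta)=S(1,\vartheta)$. By homogeneity, it yields
\[
S^r\ell_x^{sr-d}\in\cS_d,\qquad d-1\le r\le d.
\]
Using Lemma \ref{lem:closure}(b) again, we get for these $r$ and all $x\in K$
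\begin{equation}\label{eq:mixed}
S^{r+k}\ell_x^{-q}\in\cS_{s(r+k)+q},\qquad q\ge d-sr,\quad k=0,1,2,\ldots.
\end{equation}

To remove the extra factor $\ell_x^{-q}$, we differentiate:
\[
-\partial_0S^t=st\int_KS^{t-1}\ell_x^{-s-1}\,d\nu(x).
\]
If $d=1$, \eqref{eq:mixed} applies to the integrand for all $t\ge1$. If $d=2$, it applies with $r=t-1$ whenever $2\le t\le3$ and $st\ge1$. In both cases $S^t\in\cS_{st}$ by Lemma \ref{lem:closure}(a) and (c). If $d=2$ and $t\ge3$, we use instead
\[
\partial_0^2S^t=t\,S^{t-1}\partial_0^2S+t(t-1)\,S^{t-2}(\partial_0S)^2.
\]
Here $\partial_0^2S\in\cS_{s+2}$ and $(\partial_0S)^2\in\cS_{2s+2}$. So both terms are mixtures of functions \eqref{eq:mixed} with $q>2$, and two applications of Lemma \ref{lem:closure}(c) give $S^t\in\cS_{st}$.

By \eqref{eq:criterion}, this proves (i)--(iii). Sharpness is shown in Corollary \ref{cor:finite} below.
\end{proof}

\section{Admissible curvatures on the simplex}\label{sec:simplex}

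Let $K$ be the simplex with $n=d+1$ vertices. In barycentric coordinates we have $\ell_y(a)=\sum_{i=1}^na_iy_i$ and $C=(0,\infty)^n$. For $\alpha<1$, consider
\[
N_\alpha(a)=\Big(\frac1n\sum_{i=1}^na_i^\alpha\Big)^{1/\alpha},
\]
where $N_0$ is the geometric mean. Up to a constant, $\log N_\alpha$ is the exponentially concave function that generates the diversity-weighted portfolio in \cite[Section 5]{KWR}. If $\alpha<0$, then $N_\alpha$ is also the generator of the family of all positive distributions on the $n$ vertices, viewed with curvature $1/\alpha$.

\begin{theorem}[Diversity-weighted generators]\label{thm:div}
Every $N_\alpha$ is a generator, and its admissible curvatures $\lambda<0$ are as follows.
\begin{enumerate}
\item[(i)] If $0\le\alpha<1$, every $\lambda$ is admissible.
\item[(ii)] If $-1\le\alpha<0$, then $\lambda$ is admissible if and only if
\[
\frac1{\alpha\lambda}\in\{1,2,\ldots,n-2\}\cup[n-1,\infty).
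\]
\item[(iii)] If $\alpha<-1$, then $\lambda$ is admissible if and only if $1/(\alpha\lambda)$ is an integer.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\alpha=0$, \eqref{eq:logpot} holds with $\mu$ uniform on the vertices. For $0<\alpha<1$, let $Z_i$ be independent positive stable variables with $\E e^{-hZ_i}=e^{-h^\alpha}$. Then $\sum a_iZ_i$ has the law of $(\sum a_i^\alpha)^{1/\alpha}Z_1$, and $\E|\log Z_1|<\infty$. So \eqref{eq:logpot} holds with $\mu$ the law of $Z/\sum_iZ_i$, and Theorem \ref{thm:all} applies.

For $\alpha<0$, put $\gamma=-\alpha$, $t=1/(\alpha\lambda)$ and $x_i=a_i^{-\gamma}$. We must decide when $F=(\sum_ix_i)^t$ lies in $\cS_{\gamma t}$. It does so for all positive integers $t$.

(iii) If $\gamma>1$, the point with $z_i=e^{i\pi/(2\gamma)}$ for $i<n$ and $z_n=(n-1)^{-1/\gamma}e^{-i\pi/(2\gamma)}$ lies in the tube. It is a regular zero of $\sum z_i^{-\gamma}$, so Lemma \ref{lem:zero} applies.

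(ii) For a set $J\subset\{1,\ldots,n\}$ of size $k\ge1$, define
\begin{equation}\label{eq:FJ}
\begin{split}
F_J&=\sum_{I\subset J}(-1)^{|J\setminus I|}\Big(\sum_{i\in I}x_i\Big)^t\\
&=t(t-1)\cdots(t-k+1)\prod_{i\in J}x_i\int_{[0,1]^J}\Big(\sum_{i\in J}h_ix_i\Big)^{t-k}dh.
\end{split}
\end{equation}
The integral converges since $t>0$, and $F=\sum_JF_J$. Suppose $F=\int\ell_y^{-\gamma t}dm$. Letting $a_i\to\infty$ for $i\notin I$ shows that $(\sum_{i\in I}x_i)^t$ is the integral over the closed face with vertex set $I$. By inclusion--exclusion, $F_J$ is the integral over the relatively open face with vertex set $J$. Thus $F\in\cS_{\gamma t}$ if and only if every $F_J\in\cS_{\gamma t}$.

If $t<n-1$ is not an integer, take $k=\lfloor t\rfloor+2\le n$. Exactly one factor in \eqref{eq:FJ} is negative, so $F_J<0$ and $F\notin\cS_{\gamma t}$.

We prove sufficiency by induction on $n$, the case $n=1$ being trivial. By Lemma \ref{lem:closure}(b), we may assume $n-1<t<n$. The induction hypothesis, applied on the proper faces, handles every $J$ other than $J=\{1,\ldots,n\}$. For this $J$, put $\beta=t-n+1\in(0,1)$. Into \eqref{eq:FJ} we insert the gamma integral for the power $t-n$, and then the gamma integral for $\tau^{-\beta}$. With positive constants $c,c'$, we obtain
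\[
F_J=c\int_0^\infty\tau^{-\beta}\prod_{i=1}^n\frac{1-e^{-\tau x_i}}{\tau}\,d\tau
=c'\int_0^\infty u^{\beta-1}E_u\,du,
\]
where, after substituting $\tau=|\xi|^2$,
\[
E_u=\int_{\R^2}e^{-u|\xi|^2}\prod_{i=1}^n\frac{1-e^{-|\xi|^2x_i}}{|\xi|^2}\,d\xi.
\]
Let $\chi(\xi)=\sum_{k\ge0}(-|\xi|^2)^k/(k!\,(k+1)!)$. This is the characteristic function of the uniform law on the disc of radius $2$. Termwise integration gives
\[
\frac{1-e^{-|\xi|^2x}}{|\xi|^2}=\int_0^\infty e^{-\rho/x}\chi(\sqrt\rho\,\xi)\,d\rho.
\]
Since $|\chi|\le1$, Fubini's theorem yields
\[
E_u=\int_{(0,\infty)^n}e^{-\sum_i\rho_ia_i^\gamma}\Big[\int_{\R^2}e^{-u|\xi|^2}\prod_{i=1}^n\chi(\sqrt{\rho_i}\,\xi)\,d\xi\Big]d\rho.
\]
The bracket is a Gaussian integral of a characteristic function, so it is nonnegative. For $\gamma\le1$, each $e^{-\rho_ia_i^\gamma}$ is the Laplace transform of a probability measure on $[0,\infty)$. Hence $E_u$, and then $F_J$, is the Laplace transform of a positive measure on the orthant. Lemma \ref{lem:closure}(d) completes the proof.
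\end{proof}

\begin{corollary}[Finite sample spaces]\label{cor:finite}
Let $d\ge1$ and $\lambda\le-1$. If $\nu$ is supported on $M$ points, then $\cA(N)\supset[\lambda/(M-1),0)$. If $K$ is a simplex and $\nu$ is uniform on its vertices, then
\[
\cA(N)=\{\lambda/k:k=1,\ldots,d-1\}\cup[\lambda/d,0).
\]
\end{corollary}

\begin{proof}
The second claim is Theorem \ref{thm:div}(ii) with $\alpha=1/\lambda$. For the first, write $\nu=\sum w_j\delta_{y_j}$ and apply the same result with $n=M$. Then substitute $w_j^{-1/s}\ell_{y_j}(a)$ for the $j$th variable. Every convex combination of these forms is a positive multiple of some $\ell_y$ with $y\in K$, so $S^t\in\cS_{st}$ for $t\ge M-1$.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

The set $\cA(N)$ plays the role that the index set of an exponential dispersion model \cite{J87} plays in the flat case, and Theorem \ref{thm:all} is the counterpart of infinite divisibility. The analytic ingredients of that theorem are classical \cite{CR90,VYT,LP}. What it adds is the identification of these models as the complete answer to the question suggested by \cite{KWR,TWYZ}.

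For $d=1$, the classes $\cS_r$ consist of generalized Stieltjes transforms, whose products are studied in \cite{GT}. Two special cases of our results were known in this setting. Karp and Prilepkina \cite{KP} showed that $S^{1/s}$ is an ordinary Stieltjes transform when $s\le1$, which is the curvature $-1$ in Theorem \ref{thm:interval}(i). Demni \cite{D16} treated the powers of the transform of the symmetric Bernoulli law, which is the case $n=2$, $\alpha=-1$ of Theorem \ref{thm:div}. The case $d=1$ of Proposition \ref{prop:key} is also classical, and lies behind the infinite divisibility of exponential mixtures \cite{S67}. We have not found the case $d=2$ in the literature. Its deep input is Hein\"avaara's theorem, which Zhao \cite{Z} has also combined with gamma mixing of shape two, as in our Step 1, to study pairs of Gaussian quadratic forms. Passing from the exponent $t-1$ to $t$ by differentiation is an idea of FitzGerald and Horn \cite{FH}.

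Sets of the shape found in Theorem \ref{thm:div}(ii) go back to Gindikin \cite{G75}. Scott and Sokal \cite{SS} studied them for negative powers of polynomials, where zeros in the tube are again an obstruction. Wei \cite{W} recently proved that every hyperbolic polynomial has a completely monotone negative power. These results do not cover our problem: for finitely supported $\nu$ and $\lambda=-1$, the numerator of $S$ is a hyperbolic polynomial, but it is raised to a positive power.

We have not settled Theorem \ref{thm:interval} for $d\ge3$ and infinite sample spaces, nor found the best interval for $d=2$ and $\lambda<-2$. We conjecture that $\cA(N)\supset[\lambda/d,0)$ whenever $\lambda\le-1$, which would be optimal by Corollary \ref{cor:finite}. A proof for $d\ge3$ needs a new ingredient, since \eqref{eq:H} has no analogue for three matrices \cite{H}. Positive curvature, where the support may move with the parameter, also remains to be studied.

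\begin{thebibliography}{99}
\small

\bibitem{CR90} D.~M. Cifarelli and E.~Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18 (1990), 429--442.

\bibitem{D16} N.~Demni. Generalized Stieltjes transforms of compactly-supported probability distributions: further examples. \emph{SIGMA} 12 (2016), 035.

\bibitem{F73} T.~S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1 (1973), 209--230.

\bibitem{FH} C.~H. FitzGerald and R.~A. Horn. On fractional Hadamard powers of positive definite matrices. \emph{J. Math. Anal. Appl.} 61 (1977), 633--642.

\bibitem{G75} S.~G. Gindikin. Invariant generalized functions in homogeneous domains. \emph{Funct. Anal. Appl.} 9 (1975), 50--52.

\bibitem{GT} A.~Gomilko and Y.~Tomilov. To the theory of generalized Stieltjes transforms. arXiv:2210.03474.

\bibitem{H} O.~Hein\"avaara. Tracial joint spectral measures. arXiv:2310.03227.

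\bibitem{J87} B.~J{\o}rgensen. Exponential dispersion models. \emph{J. Roy. Statist. Soc. Ser. B} 49 (1987), 127--162.

\bibitem{KWR} A.~S. Kainth, T.-K.~L. Wong and F.~Rudzicz. Conformal mirror descent with logarithmic divergences. \emph{Inf. Geom.} 7, Suppl.~1 (2024), 303--327. arXiv:2209.02938.

\bibitem{KP} D.~Karp and E.~Prilepkina. Generalized Stieltjes transforms: basic aspects. arXiv:1111.4271.

\bibitem{LP} G.~Letac and M.~Piccioni. The Dirichlet curve of a probability in $\R^d$. arXiv:1405.4744.

\bibitem{M89} P.~McCullagh. Some statistical properties of a family of continuous univariate distributions. \emph{J. Amer. Statist. Assoc.} 84 (1989), 125--129.

\bibitem{PW20} S.~Pal and T.-K.~L. Wong. Multiplicative Schr\"odinger problem and the Dirichlet transport. \emph{Probab. Theory Related Fields} 178 (2020), 613--654.

\bibitem{SS} A.~D. Scott and A.~D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Math.} 213 (2014), 323--392.

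\bibitem{S67} F.~W. Steutel. Note on the infinite divisibility of exponential mixtures. \emph{Ann. Math. Statist.} 38 (1967), 1303--1305.

\bibitem{TWYZ} X.~Tian, T.-K.~L. Wong, J.~Yang and J.~Zhang. Maximum likelihood estimation for the $\lambda$-exponential family. arXiv:2505.03582.

\bibitem{VYT} A.~M. Vershik, M.~Yor and N.~V. Tsilevich. On the Markov--Krein identity and quasi-invariance of the gamma process. \emph{J. Math. Sci.} 121 (2004), 2303--2310.

\bibitem{W} D.~Wei. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.

\bibitem{WZ22} T.-K.~L. Wong and J.~Zhang. Tsallis and R\'enyi deformations linked via a new $\lambda$-duality. \emph{IEEE Trans. Inform. Theory} 68 (2022), 5353--5373.

\bibitem{Z} G.~Zhao. Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.

\end{thebibliography}

\end{document}
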